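# How Wide Must a Fisher Critic Be? A Sharp Threshold for Shared Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The critic of Fisher GAN is a linear layer on a feature map, and the Fisher IPM it computes is a lower bound on the Chi-squared distance. We ask how many features are needed when one map must serve all pairs among $K$ distributions. We show that the worst-case width has a sharp threshold at an explicit constant $c_\infty\approx0.903$. Recovering a fixed fraction $c>c_\infty$ of every distance requires $\Theta(K^2)$ features, whatever the architecture, while $o(K^2)$ features suffice for $c<c_\infty$. If the likelihood ratios are bounded by a constant $B$, the width jumps from $K^{1+o(1)}$ to $\Theta(K^2)$ at a threshold $c_B\in[c_\infty,1)$. For the sum of the squared distances, $K-1$ explicit features recover $8/9$ for arbitrary distributions, and any larger fixed fraction can require $\Omega(K^2)$ features.

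## 1 Introduction

A Generative Adversarial Network (GAN) compares distributions through a critic, so the critic class determines which differences it can see. In Fisher GAN, Mroueh and Sercu [1] normalize the mean discrepancy of the critic by its second moment. They prove that the resulting Integral Probability Metric (IPM) equals the Chi-squared distance $\chi_2$ at full capacity. In a restricted class, it equals $\chi_2$ times the cosine between the class and the optimal critic. They also use the features of the critic as a representation for a $K$-class problem.

How large can this cosine be made with a given number of features? For two distributions one feature is exact, namely the optimal critic. For $K$ distributions the same argument uses $\binom K2$ features. Linear discriminant analysis uses only $K-1$ [2], and these preserve all pairwise Kullback–Leibler divergences between Gaussians with a common covariance [3].

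The closest distribution-free result we know concerns total variation. The classical construction uses one test function per pair [4]. Kamath, Pour, Regehr and Woodruff [5] show that $O(K^{3/2}\sqrt{\log K})$ sign functions recover $1/6$ of every total variation distance. Their normalization differs from ours, and the results are not directly comparable. Critic classes tailored to a family of generators are studied in [6], and indicator critics for the Hellinger distance in [7]. Dimension reduction for $\chi_2$ in [8] embeds the distributions themselves nonlinearly, and does not give a feature map on samples. We are not aware of an earlier sharp tradeoff between width and accuracy for the Fisher IPM.

Our contributions are the following (Table 1).

1. We give $K-1$ closed-form features that retain $8/9$ of the sum of squared $\chi_2$ distances between arbitrary distributions. In the worst case, $o(K^2)$ features cannot improve this constant (Theorem 1).
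2. When every pair must be served, we find the exact accuracy $c_\infty$ beyond which quadratic width is necessary (Theorems 2 and 3). Above it, one feature per pair is optimal up to a constant factor.
3. For likelihood ratios bounded by a constant $B$, we show that the width is $K^{1+o(1)}$ at every fixed accuracy below a threshold $c_B$, and quadratic above it (Theorem 2).

**Table 1:** Number of features shared by $K$ distributions. The lower bounds are worst case.

| | Distributions | Fraction retained | Width |
|---|---|---|---|
| Discriminant analysis [2, 3] | Gaussian, common covariance | all of each KL divergence | $K-1$ |
| Optimal critics [1] | arbitrary | all of each $\chi_2$ | $\binom K2$ |
| Scheffé graph [5] | arbitrary | $1/6$ of each total variation | $\tilde O(K^{3/2})$ |
| Theorem 1 | arbitrary | $8/9$ of $\sum\chi_2^2$ | $K-1$ |
| Theorem 1 | arbitrary | a constant above $8/9$ of $\sum\chi_2^2$ | $\Theta(K^2)$ |
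| Theorem 2 | ratios at most $B$ | $c<c_B$ of each $\chi_2$ | $K^{1+o(1)}$ |
| Theorem 2 | ratios at most $B$ | $c>c_B$ of each $\chi_2$ | $\Theta(K^2)$ |
| Theorem 2 | arbitrary | $c<c_\infty$ of each $\chi_2$ | $o(K^2)$ |
| Theorem 2 | arbitrary | $c>c_\infty$ of each $\chi_2$ | $\Theta(K^2)$ |

## 2 Sharing Features in the Fisher IPM

### 2.1 Fisher IPM with a fixed feature map

**Rayleigh quotient.** Let $\mathbb P,\mathbb Q$ have densities $p,q$ with respect to a common measure on $\mathcal X$. Let $\Phi:\mathcal X\to\mathbb R^m$ be square integrable under both, and put $\mathcal H=\{\langle v,\Phi\rangle:v\in\mathbb R^m\}$. Following [1], and with $0/0=0$ throughout,

$$d_\Phi(\mathbb P,\mathbb Q)=\sup_{f\in\mathcal H}\frac{\int f(p-q)}{\sqrt{\frac12\int f^2(p+q)}},\qquad \chi_2^2(\mathbb P,\mathbb Q)=2\int\frac{(p-q)^2}{p+q}.$$

**Least squares form.** For $s,t\ge0$ let

$$F(s,t)=\frac{s-t}{s+t},\qquad \Delta(s,t)=\frac{(s-t)^2}{s+t}.$$

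Put $D=\int\Delta(p,q)=\chi_2^2/2$, and define the loss of a critic by

$$\mathcal L(f)=\int(p+q)\big(f-F(p,q)\big)^2=D-2\int f(p-q)+\int f^2(p+q).$$

Optimizing over the scale of $f$ gives Theorem 2 of [1] in the form

$$\frac{d_\Phi^2}{\chi_2^2}=1-\inf_{f\in\mathcal H}\frac{\mathcal L(f)}{D}.\tag{1}$$

### 2.2 One feature map for many distributions

**Width.** Let $\mathbb P_1,\dots,\mathbb P_K$ be distinct distributions with densities $p_i$. For $B\in(1,\infty]$, call the family *$B$-bounded* if $p_i\le Bp_j$ for all $i,j$. For $B=\infty$ this is no restriction. Let $m_B(K,c)$ be the least $m$ such that every $B$-bounded family of size $K$ admits $\Phi:\mathcal X\to\mathbb R^m$ with

$$d_\Phi(\mathbb P_i,\mathbb P_j)\ge c\,\chi_2(\mathbb P_i,\mathbb P_j)\quad\text{for all }i\ne j.$$

The map $\Phi$ may depend on the family in any way, and each pair chooses its own last layer $v$. A lower bound on $m_B$ therefore applies to every architecture with a linear last layer.

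**Additive fits.** If each distribution owns one feature, a pair can add its two features. This suggests a scalar problem. For independent, finitely valued $X,Y\ge0$ with $\mathbb E\Delta(X,Y)>0$, let

$$\ell(X,Y)=\min_{g,h}\frac{\mathbb E\big[(X+Y)\big(g(X)+h(Y)-F(X,Y)\big)^2\big]}{\mathbb E\,\Delta(X,Y)}.$$

This is invariant under a common rescaling of $X$ and $Y$. Let $\ell_B$ be its supremum over variables with values in $[1,B]$, or in $[1,\infty)$ if $B=\infty$. Set

$$c_B=\sqrt{1-\ell_B}.$$

## 3 Theory

We begin with the sum over pairs, the analogue of the pairwise Fisher criteria of discriminant analysis [9]. All proofs are in the appendices.

**Theorem 1 (Sum of squared distances).**

1) *For arbitrary $\mathbb P_1,\dots,\mathbb P_K$, put $\bar p=\frac1K\sum_kp_k$ and, where $\bar p>0$,*

$$\phi_i=\frac{K\,(p_i+\bar p)^{-1}}{\sum_k(p_k+\bar p)^{-1}}.$$

*The $K-1$ features $\Phi=(\phi_i-\phi_K)_{i<K}$ satisfy*

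$$\sum_{i<j}d_\Phi^2(\mathbb P_i,\mathbb P_j)\ge\frac89\sum_{i<j}\chi_2^2(\mathbb P_i,\mathbb P_j).$$

2) *For each $a\in(8/9,1]$ there is $\gamma>0$ such that, for every $K\ge2$, some family of $K$ distributions needs at least $\gamma K^2$ features for this inequality to hold with $a$ in place of $8/9$.*

A sum can hide poorly served pairs, especially pairs at small distance. Our main result concerns every pair.

**Theorem 2 (Sharp threshold for the width).** *Fix $B\in(1,\infty]$ and $c\in(0,1]$. As $K\to\infty$:*

1) *If $c>c_B$, then $m_B(K,c)=\Theta(K^2)$.*

2) *If $c<c_B$ and $B<\infty$, then $\Omega(K)\le m_B(K,c)\le K^{1+o(1)}$.*

3) *If $c<c_\infty$, then $m_\infty(K,c)=o(K^2)$.*

**Theorem 3 (Value of the threshold).** *We have $c_B<1$ for all $B>1$, and $c_B\downarrow c_\infty$ as $B\to\infty$. Moreover,*

$$1-c_\infty^2=\sup_{\kappa\ge1,\ 0<s<1}\ \frac{4\kappa(1+\kappa)s^2(1-s)}{(1+s)\big[(\kappa-1)^2+8\kappa s+\kappa(\kappa-1)(\kappa+3)s^2\big]},\tag{2}$$

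*and $0.900<c_\infty<0.904$.*

Numerically, the supremum is about $0.1845$. For a sufficiently large fixed $B$, recovering $90\%$ of every distance thus takes $K^{1+o(1)}$ features, while recovering $90.4\%$ can take $\Omega(K^2)$.

**Remark.** The linear last layer is essential. For positive densities, $F(p_i,p_j)=\tanh\big(\frac12\log\frac{p_i}{p_j}\big)$, so $K-1$ log-density ratios followed by a $\tanh$ output are exact. Our bounds measure the cost of comparing distributions through the Mahalanobis distance between feature means, as in Section 2.2 of [1].

## 4 Constructing the Features

**Lower bound.** We take the values $p_1(x),\dots,p_K(x)$ to be independent random variables. The residuals of the best additive fits are then orthogonal across pairs, as in Hoeffding's decomposition [10]. A space of dimension $o(K^2)$ is almost orthogonal to almost all of them.

**Upper bound.** The pairs that still need a critic form an arbitrary graph, and the density values at the two ends of a random edge may be strongly dependent. We show that this dependence can be removed with few features per vertex. Algorithm 1 outlines the construction for a small parameter $\delta>0$.

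> **Algorithm 1: Shared Fisher features**
>
> Group the pairs by distance. Within each group, merge distributions that are much closer than that distance. Then, while the group has many unserved pairs:
>
> 1. Split high-degree vertices, and choose vertex sets $L,R$ maximizing $|E(L,R)|/(|L||R|)^{(1+\delta)/2}$.
> 2. Form a space $V$ of functions on the edges. Each generator is an arbitrary function of one endpoint times a product of leading singular functions at the other.
> 3. If $B=\infty$, hash the edges into buckets and add the bucket indicators to $V$.
> 4. For each $x$, fit $\big(F(p_i(x),p_j(x))\big)_{ij}$ in $V$ by weighted least squares. The coordinates of the fit are the new features.
> 5. Remove the pairs that are now served.
>
> Give each remaining pair its optimal critic.

Several tools are borrowed. Passing to a subgraph of extremal density is standard in extremal graph theory. The link between small-set expansion, hypercontractivity and the number of large eigenvalues comes from [11, 12]. The iteration in Lemma 3 is the boosting argument behind the regularity lemma of [13] and outcome indistinguishability [14]. Isolating heavy entries by hashing is the idea of CountSketch [15].

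## 5 Conclusion

We have determined the accuracy up to which a feature map of subquadratic width can approximate all pairwise Chi-squared distances. With bounded likelihood ratios, almost linear width achieves every accuracy below the threshold. With unbounded ratios we prove only $o(K^2)$ below the threshold, and the exact order there remains open, as does the case $c=c_B$. The results concern approximation: the features are built from the densities, and we make no claim about learning them from samples.

---

# Supplementary Material

## A Additive Fits and the Two Constants

**Lemma 1 (The optimal additive fit).** *Let $X,Y\ge0$ be independent and finitely valued, with means $a,b>0$ and $a+b=1$. Define*

$$S=\frac X{X+b},\quad T=\frac Y{Y+a},\quad u=\mathbb ES=a(1-\sigma),\quad v=\mathbb ET=b(1-\tau),$$

$$\alpha=\frac{1-\tau}{1-\sigma\tau},\quad\beta=\frac{1-\sigma}{1-\sigma\tau},\quad M=\mathbb E\frac{XY}{X+Y},\quad\kappa=\max\Big(\frac ab,\frac ba\Big).$$

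(i) *Let $g=\beta-\alpha u+\alpha S-\beta T$. Then $f=2g-1$ is an optimal additive fit, and $|f|\le3$. The residual $r=X-Y-(X+Y)f$ satisfies $\mathbb E[r|X]=\mathbb E[r|Y]=0$.*

(ii) *If $\mathbb E\Delta(X,Y)>0$, then*
$$1-\ell(X,Y)=\frac{1-4uv/(1-\sigma\tau)}{1-4M}.$$

(iii) *We have $M\ge uv/(1+\kappa\sigma\tau)$. If $X$ and $Y$ have the same law, then $M\ge uv$.*

*Proof.* (i) Jensen's inequality gives $\sigma,\tau\in[0,1)$. Substitution gives

$$\alpha(1-u)+\beta(1-v)=1,\qquad \alpha bu=\beta av=\frac{uv}{1-\sigma\tau}.$$

Also $\mathbb E[XS]=a-bu$ and $\mathbb E[YT]=b-av$. Hence

$$\begin{aligned}
\mathbb E[(X+Y)g\,|X]&=(X+b)(\beta-\alpha u)+\alpha X-\beta vX-\beta(b-av)=X,\\
\mathbb E[(X+Y)g\,|Y]&=(a+Y)(\beta-\alpha u)+\alpha(a-bu)+\alpha uY-\beta Y=a.
\end{aligned}$$

Since $r=2X-2(X+Y)g$, both conditional means of $r$ vanish. These are the normal equations, so $f$ is optimal. The numbers $\alpha$, $\beta$ and $\beta-\alpha u=\beta(1-a(1-\tau))$ lie in $[0,1]$. Thus $g\in[-1,2]$ and $|f|\le3$.

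(ii) We have $\mathbb E\Delta=1-4M$ and $\mathbb E[Yg]=\beta av$. By the normal equations,

$$(1-\ell)\,\mathbb E\Delta=\mathbb E[(X+Y)f^2]=\mathbb E[(X-Y)f]=1-4\,\mathbb E[Yg].$$

(iii) Let $\tilde{\mathbb E}$ denote expectation under the density $ST/(uv)$. Under this law $X,Y$ are independent and positive. Put $\xi=1-\frac1{X+b}$ and $\zeta=1-\frac1{Y+a}$. Then $1-\xi\zeta=\frac{X+Y}{(X+b)(Y+a)}>0$, so Jensen's inequality gives

$$M=uv\,\tilde{\mathbb E}\frac1{1-\xi\zeta}\ge\frac{uv}{1-\tilde{\mathbb E}\xi\;\tilde{\mathbb E}\zeta}.$$

If the laws agree, the product in the denominator is a square, and $M\ge uv$.

In general, $\tilde{\mathbb E}(X+b)=a/u$ gives $\tilde{\mathbb E}\xi\le1-u/a=\sigma$. On the other hand, $\frac1{X+b}=\frac{1-S}b$ and $\tilde{\mathbb E}S=\mathbb ES^2/u\ge u$, so $\tilde{\mathbb E}\xi\ge-\sigma a/b$. Similarly $\tilde{\mathbb E}\zeta\in[-\tau b/a,\tau]$. The product is therefore at least $-\kappa\sigma\tau$. ∎

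**Proof of Theorem 3.**

*The upper bound in (2).* Normalize $a+b=1$ and put $s=\sqrt{\sigma\tau}$. If $s=0$, Lemma 1 gives $\ell=0$. Otherwise it gives

$$1-\ell\ge\frac{1-Z/(1-s^2)}{1-Z/(1+\kappa s^2)},\qquad Z=4uv\le\frac{4\kappa(1-s)^2}{(1+\kappa)^2}.\tag{3}$$

The bound on $Z$ uses $(1-\sigma)(1-\tau)\le(1-s)^2$. The fraction decreases in $Z$. At the largest allowed $Z$, one minus the fraction is the expression in (2).

*Sharpness.* Given $\kappa$ and $s$, let $a=\kappa/(1+\kappa)$ and $b=1-a$. Define $x_0<a$ and $y_0>b$ by

$$\frac{x_0}{x_0+b}=a(1-s),\qquad y_0=\frac1{1-s}-a.$$

Let $Y\in\{0,y_0\}$ have mean $b$, and let $X\in\{x_0,N\}$ have mean $a$. Then $\tau=s$. As $N\to\infty$, we have $\sigma\to s$ and $M\to bx_0/(x_0+y_0)$. At $(x_0,y_0)$ we have $\xi=-\kappa s$ and $\zeta=s$, so the limit of $M$ equals $ab(1-s)^2/(1+\kappa s^2)$. Both inequalities in (3) become equalities in the limit.

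By Lemma 1(ii), adding a small positive constant to $X$ and $Y$ changes $\ell$ arbitrarily little. After rescaling, the values lie in $[1,\infty)$. This proves (2).

*Numerical bounds.* At $(\kappa,s)=(5/3,2/5)$ the expression in (2) equals $288/1561$. Hence $c_\infty<0.904$.

For the other direction, put $k=\kappa-1$ and $h=\sqrt{k(k+4)/(k+1)}$. By the AM–GM inequality, the bracket in (2) is at least $s\kappa(8+2kh)$. The expression is therefore at most

$$\frac{s(1-s)}{1+s}\cdot\frac{2+k}{2+kh/2}.$$

The first factor is at most $3-2\sqrt2$. The second is at most $1.1$ provided that $k(1-0.55h)\le0.2$. This is clear if $0.55h\ge1$. Otherwise use $4k=h^2+k(h^2-k)\le h^2+h^4/4$ to get

$$k(1-0.55h)\le\max_{h\ge0}\tfrac{h^2}4(1-0.55h)+\max_{h\ge0}\tfrac{h^4}{16}(1-0.55h)<0.123+0.057.$$

Thus $\ell_\infty\le1.1(3-2\sqrt2)<0.19$, and $c_\infty>0.9$.

*Finite $B$.* By definition, $\ell_B\uparrow\ell_\infty$. Take $X$ uniform on $\{1,B\}$ and $Y$ uniform on $\{1,\sqrt B\}$. With $t=\frac14\log B$, the mixed difference of $F$ on this grid is $\tanh2t-2\tanh t\ne0$, up to sign. So $F$ is not additive there, and $\ell_B>0$. ∎

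**Proof of Theorem 1, part 1.** If $X,Y$ have the same law, then $a=b=\frac12$ and $\sigma=\tau$. When $\mathbb E\Delta>0$ we have $\sigma>0$, and Lemma 1 gives

$$1-\ell\ge\frac{1-\frac{1-\sigma}{1+\sigma}}{1-(1-\sigma)^2}=\frac2{(1+\sigma)(2-\sigma)}\ge\frac89.$$

The optimal fit is $f=(S-T)/(1-u)$.

Fix $x$ with $\bar p(x)>0$. Let $X,Y$ be independent uniform draws from the list $\big(p_i(x)/2\bar p(x)\big)_{i\le K}$. The fit at the index pair $(i,j)$ is $\phi_j(x)-\phi_i(x)$, and diagonal pairs contribute nothing. Therefore, pointwise,

$$\sum_{i<j}(p_i+p_j)\big(\phi_j-\phi_i-F(p_i,p_j)\big)^2\le\frac19\sum_{i<j}\Delta(p_i,p_j).$$

Integrate and apply (1). ∎

## B Lower Bounds

**Proof of Theorem 2, part 1.** One feature per pair gives $m_B\le\binom K2$.

For the lower bound, choose $X,Y$ as in the definition of $\ell_B$, with $\ell=\ell(X,Y)>1-c^2$. Rescale so that $\mathbb EX+\mathbb EY=1$, and let $t>0$ be their smallest value. Let $f$ and $r$ be as in Lemma 1.

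*The family.* The sample space is the disjoint union of two finite probability spaces, so the reference measure has mass $2$. Each part carries independent coordinates $z_1,\dots,z_K$. On the first part, $z_i$ has the law of $X$ for $i\le K/2$ and the law of $Y$ for $i>K/2$. On the second part, the two laws are exchanged.

Set $p_i=z_i$. These are $B$-bounded probability densities. They are distinct, because $\ell>0$ forces $X$ and $Y$ to be nonconstant.

Let $\mathcal J$ be the set of pairs with $i\le K/2<j$. All of them have the same distance $\chi=2\sqrt{\mathbb E\Delta(X,Y)}$. Define $f_{ij}$ as $f(z_i,z_j)$ on the first part and $-f(z_j,z_i)$ on the second. Define $r_{ij}$ from $r$ in the same way. Then

$$p_i-p_j=(p_i+p_j)f_{ij}+r_{ij},\qquad 2\int(p_i+p_j)f_{ij}^2=(1-\ell)\chi^2.$$

The $r_{ij}$ are orthogonal in $L^2$ of the reference measure. Indeed, given two distinct pairs, integrate first over a coordinate that belongs to only one of them. Each $r_{ij}$ has squared norm $2\mathbb Er^2$.

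*The bound.* Let $\Pi$ be the orthogonal projection onto the span $\mathcal H$ of any $m$ features. If $\varphi\in\mathcal H$ satisfies $\frac12\int\varphi^2(p_i+p_j)=1$, then $\|\varphi\|^2\le1/t$. Cauchy–Schwarz, applied to each term of the decomposition, gives

$$d_\Phi(\mathbb P_i,\mathbb P_j)\le\sqrt{1-\ell}\,\chi+t^{-1/2}\|\Pi r_{ij}\|.$$

Bessel's inequality, applied to each vector of an orthonormal basis of $\mathcal H$, gives $\sum_{\mathcal J}\|\Pi r_{ij}\|^2\le2m\,\mathbb Er^2$. Hence

$$\Big(\frac1{|\mathcal J|}\sum_{\mathcal J}d_\Phi^2(\mathbb P_i,\mathbb P_j)\Big)^{1/2}\le\sqrt{1-\ell}\,\chi+\sqrt{\frac{2m\,\mathbb Er^2}{t\,|\mathcal J|}}.\tag{4}$$

Since $c>\sqrt{1-\ell}$, the left side can reach $c\chi$ only if $m=\Omega(|\mathcal J|)=\Omega(K^2)$. ∎

**Proof of Theorem 1, part 2.** Let $X,Y$ both take the values $0,\frac12,N$ with probabilities $\frac12-\frac1{4N},\frac12,\frac1{4N}$. As $N\to\infty$, we have $u=v\to\frac14$, $\sigma=\tau\to\frac12$ and $M\to\frac1{16}$. By Lemma 1, $\ell\to\frac19$.

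Adding a small constant and rescaling gives positive, identically distributed variables with $1-\ell$ as close to $8/9$ as desired. In the construction above, all coordinates now have the same law. So (4) holds with $\mathcal J$ the set of all pairs $i<j$, and the claim follows. ∎

**The linear bound in Theorem 2, part 2.** Let $z$ be uniform on $\{\pm1\}^K$, and put $p_i=1+tz_i$ with $t=(B-1)/(B+1)$. The pairs $(2k-1,2k)$ are at a common positive distance, and their density differences are orthogonal. The argument for (4), with $f_{ij}=0$ and $r_{ij}=p_i-p_j$, gives $m=\Omega(K)$ for every fixed $c>0$. ∎

## C Upper Bounds

Fix $B\in(1,\infty]$, $\delta\in(0,1)$, $\varepsilon\in(0,\frac1{10})$ and a bucket size $\beta\ge1$. Put $\theta=(1+\delta)/2$. Constants $C$ may depend on these parameters and on those named in a lemma, but never on the graph or the distributions. The constants $C_0,C_1,C_2\ge1$ depend only on $\delta$. Recall that $\ell_B<0.19$.

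### C.1 Spread graphs

Let $(L,R,E)$ be a bipartite graph with $E\neq\emptyset$, and put $N=|L|+|R|$. Let $(I,J)$ be a uniform random edge, with law $\pi$ and marginals $\pi_L,\pi_R$. Expectations and norms refer to these measures. Write $(A\psi)(i)=\mathbb E[\psi(J)\,|\,I=i]$, and let $A^*$ be the adjoint operator.

Call the graph *spread* if

$$\pi(S\times T)\le\Big(\frac{|S||T|}{|L||R|}\Big)^\theta\quad\text{for all }S\subset L,\ T\subset R.$$

Define $\mathcal K_L=\{A\psi:|\psi|\le1\}$ and $\mathcal K_R=\{A^*\varphi:|\varphi|\le1\}$. These classes are symmetric, are bounded by $1$, and contain the constants $0$ and $1$.

**Lemma 2 (Properties of spread graphs).** *In a spread graph:*

(a) *$\pi(S\times T)\le4\big(\pi_L(S)\pi_R(T)\big)^\theta$.*

(b) *For $\varphi$ on $L$, $\psi$ on $R$ and $k=\frac12(\mathbb E\varphi+\mathbb E\psi)$,*
$$\mathbb E(\varphi-k)^2+\mathbb E(\psi-k)^2\le C_1\,\mathbb E\big(\varphi(I)-\psi(J)\big)^2.$$

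(c) *For $d\ge1$ and $\eta\in(0,1)$, there is a space $U_L\subset\mathbb R^L$ of dimension at most $CN^\delta$ that contains the constants and is within $L^2$ distance $\eta$ of every product of $d$ members of $\mathcal K_L$. The same holds on $R$.*

*Proof.* (a) Apply the definition to $S=L\setminus\{i\}$ and $T=R$. This gives $\pi_L(i)\ge\theta/|L|\ge1/(2|L|)$. Hence $|S|/|L|\le2\pi_L(S)$ for every $S$, and likewise on $R$.

(b) Given $S$ and $T$, put $y=\frac12(|S|/|L|+|T|/|R|)$. Let $\partial$ be the probability that an edge has exactly one endpoint in $S\cup T$. We have $\pi(S\times T)\le y^{1+\delta}$ and $\pi(S^c\times T^c)\le1-y$. If $y\le\frac12$, then $\partial\ge(1-2^{-\delta})y$, and so

$$\pi_L(S)+\pi_R(T)=2\pi(S\times T)+\partial\le\Big(1+\frac2{1-2^{-\delta}}\Big)\partial.$$

Either $S\cup T$ or its complement has $y\le\frac12$. The random walk on the graph therefore has conductance at least some $h(\delta)>0$. Cheeger's inequality [16] states that a reversible chain with conductance $h$ has second largest eigenvalue at most $1-h^2/2$. This is (b) with $C_1=2/h(\delta)^2$.

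(c) Fix $q\in(1/\theta,2)$, with conjugate exponent $q'$, and put $\rho=q'/q>1$. If $\|\varphi\|_q=\|\psi\|_q=1$, then (a), applied to level sets, gives

$$\mathbb E|\varphi(I)\psi(J)|\le4\Big(\int_0^\infty\min(1,s^{-q\theta})\,ds\Big)^2=:C_0.$$

Thus $\|A\psi\|_{q'}\le C_0\|\psi\|_q$. For $r\ge q$, Jensen's inequality $|A\psi|^{r/q}\le A|\psi|^{r/q}$ then yields $\|A\psi\|_{\rho r}\le C_0\|\psi\|_r$. The same holds for $A^*$.

For $\lambda\in(0,1)$, let $U_\lambda$ be spanned by the eigenfunctions of $AA^*$ with eigenvalue at least $\lambda^2$. Let $t\ge1$ be the least integer with $2\rho^{2t}\ge\log(2N)$. Every $\varphi\in U_\lambda$ equals $(AA^*)^t\psi$ for some $\psi$ with $\|\psi\|_2\le\lambda^{-2t}\|\varphi\|_2$. Every vertex has mass at least $1/(2N)$, so

$$\|\varphi\|_\infty\le3\|\varphi\|_{2\rho^{2t}}\le M(\lambda)\|\varphi\|_2,\qquad M(\lambda)=3(C_0/\lambda)^{2t}.$$

An orthonormal basis of $U_\lambda$ therefore satisfies $\sum_k\varphi_k(i)^2\le M(\lambda)^2$ at every vertex. Averaging gives $\dim U_\lambda\le M(\lambda)^2$.

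Define recursively $\lambda_k=\eta/(dM_1\cdots M_{k-1})$ and $M_k=M(\lambda_k)$. Given $h_1,\dots,h_d\in\mathcal K_L$, let $\hat h_k$ be the projection of $h_k$ onto $U_{\lambda_k}$. Then $\|h_k-\hat h_k\|_2\le\lambda_k$ and $\|\hat h_k\|_\infty\le M_k$. So the difference

$$h_1\cdots h_d-\hat h_1\cdots\hat h_d=\sum_k\hat h_1\cdots\hat h_{k-1}(h_k-\hat h_k)h_{k+1}\cdots h_d$$

has $L^2$ norm at most $\eta$.

Let $U_L$ be the span of products with one factor from each $U_{\lambda_k}$. By induction, $\log M_k=O(t^k)$. Since $t=O(\log\log N)$ for large $N$, we get $\dim U_L\le\prod_kM_k^2\le\exp(O(t^d))\le CN^\delta$. ∎

### C.2 Reduction to independent values

For functions $X$ on $L$ and $Y$ on $R$, we regard $w=X+Y$, $F=F(X,Y)$ and $\Delta=\Delta(X,Y)$ as functions on $E$. In the next two lemmas the space $V$ is chosen before $X$ and $Y$.

**Lemma 3 (Bounded values).** *Let $\mathbb I=[1,B]$ if $B<\infty$, and $\mathbb I=[0,1]$ if $B=\infty$. Let $\eta\in(0,1)$. Every spread graph has a space $V\subset\mathbb R^E$ of dimension at most $CN^{1+\delta}$, containing all functions $g(i)+h(j)$, with the following property. For all $X:L\to\mathbb I$ and $Y:R\to\mathbb I$, there are $f\in V$ and $f_0:E\to[-3,3]$ such that*

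$$\|f-f_0\|_2\le\eta,\qquad\mathbb E[w(f_0-F)^2]\le\ell_B\,\mathbb E\Delta+\eta.$$

*Proof.* **Discretization.** The function

$$\Gamma(s,t,z)=(s+t)z^2-2z(s-t)+(1-\ell_B)\Delta(s,t)$$

equals $(s+t)(z-F(s,t))^2-\ell_B\Delta(s,t)$, and is uniformly continuous on $\mathbb I^2\times[-3,3]$. Round $X$ and $Y$ to a fixed finite set $\mathcal V\subset\mathbb I\setminus\{0\}$, fine enough that $\Gamma$ changes by at most $\eta/2$. For the second inequality it now suffices to obtain $\mathbb E\Gamma(X,Y,f_0)\le\eta/2$ for the rounded values.

Let $\mathcal S$ be the simplex of laws on $\mathcal V$. For $\mu,\nu\in\mathcal S$, Lemma 1 gives, after rescaling, an optimal additive fit

$$f_{\mu\nu}(s,t)=g_1(s,\mu,\nu)+g_2(t,\mu,\nu)\in[-3,3],$$

with $g_1,g_2$ continuous. Put $\Psi(s,\mu,t,\nu)=\Gamma(s,t,f_{\mu\nu}(s,t))$. By the definition of $\ell_B$,

$$\sum_{s,t}\mu(s)\nu(t)\Psi(s,\mu,t,\nu)\le0.\tag{5}$$

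By the Stone–Weierstrass theorem, $\Psi$ is uniformly within $\eta/8$ of a sum $C'\sum_{k\le k_0}a_k(s,\mu)b_k(t,\nu)$, where $a_k,b_k$ are continuous and bounded by $1$. Write $\bar a_k(\mu)=\sum_s\mu(s)a_k(s,\mu)$, define $\bar b_k$ likewise, and put $\xi=\eta/(8C'k_0)$.

**A law for each vertex.** We construct $(\mu_i)_{i\in L}$ in $\mathcal S$ such that

$$\big|\mathbb E\big[\big(a_k(X_I,\mu_I)-\bar a_k(\mu_I)\big)h(I)\big]\big|\le\xi\quad\text{for all }k\le k_0,\ h\in\mathcal K_L.\tag{6}$$

Start with every $\mu_i$ uniform. If $(k,h)$ violates (6), choose the sign of $h$ so that the expectation exceeds $\xi$. Update all vertices by Euclidean projection:

$$\mu_i\leftarrow\operatorname{Proj}_{\mathcal S}\Big(\mu_i+\frac\xi{|\mathcal V|}\,h(i)\,a_k(\cdot,\mu_i)\Big).$$

Let $\mathbf 1_s$ be the point mass at $s$. The potential $\mathbb E|\mathbf 1_{X_I}-\mu_I|^2$ starts at most $1$. Projection does not increase distances to points of $\mathcal S$, so each update lowers the potential by at least $2\xi^2/|\mathcal V|-\xi^2/|\mathcal V|$. The process stops within $n_0=\lceil|\mathcal V|/\xi^2\rceil$ steps.

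Padding with steps in which $h=0$, we obtain

$$\mu_i=\Theta\big(h_1(i),\dots,h_{n_0}(i)\big),\qquad h_1,\dots,h_{n_0}\in\mathcal K_L.$$

The map $\Theta:[-1,1]^{n_0}\to\mathcal S$ is continuous and is determined by the sequence of indices $k$ used. It therefore belongs to a finite list that does not depend on the graph or on $X$.

In the same way, construct $\nu_j=\Theta'(h'_1(j),\dots,h'_{n_0}(j))$ for $Y$, using the $b_k$ and $\mathcal K_R$.

**The fit.** Set $f_0(i,j)=f_{\mu_i\nu_j}(X_i,Y_j)$. Apply (6) with $h=A[b_k(Y,\nu)]$, and then its analogue on $R$ with $A^*[\bar a_k(\mu)]$. This gives

$$\big|\mathbb E[a_k(X_I,\mu_I)b_k(Y_J,\nu_J)]-\mathbb E[\bar a_k(\mu_I)\bar b_k(\nu_J)]\big|\le2\xi.$$

Summing over $k$ and using (5), we get

$$\mathbb E\Gamma(X,Y,f_0)\le2\cdot\frac\eta8+2C'k_0\xi=\frac\eta2.$$

**The space.** The function $(s,\mu,z)\mapsto g_1(s,\mu,\Theta'(z))$ is uniformly within $\eta/4$ of a polynomial $\sum_{|\alpha|\le d}c_\alpha(s,\mu)z^\alpha$ with $\sum_\alpha\|c_\alpha\|_\infty\le C''$. The same holds for $g_2$, with the sides exchanged. Because the lists of maps are finite, $d$ and $C''\ge1$ can be chosen to depend only on $B$ and $\eta$.

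Take $U_L,U_R$ from Lemma 2(c), with degree $d$ and accuracy $\eta/(4C'')$. Let $V$ be the restriction to $E$ of

$$\mathbb R^L\otimes U_R+U_L\otimes\mathbb R^R.$$

Replace each monomial in the $h'_l$ or the $h_l$ by its approximation in $U_R$ or $U_L$. This produces $f\in V$ with $\|f-f_0\|_2\le2(\eta/4+\eta/4)=\eta$. ∎

Lemma 3 has an additive error, which is too large when $\mathbb E\Delta$ is small. It also excludes large values. The next lemma makes the error relative and isolates the large values.

**Lemma 4 (Relative error).** *Let $W\ge24$, with $W\ge B$ if $B<\infty$. Every spread graph has a space $V\subset\mathbb R^E$ of dimension at most $CN^{1+\delta}$ with the following property. Let $X,Y\ge0$ satisfy $\mathbb Ew=1$. If $B<\infty$, suppose also that all their values are within a factor $B$ of one another. Put $\bar\Delta=\mathbb E\Delta\le1$. Then there is $f\in V$ with $\|f\|_2\le4$ such that $z=F-f$ satisfies*

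$$\mathbb E[wz^2\mathbf 1_{w\le W}]\le(\ell_B+\varepsilon)\bar\Delta,\qquad\mathbb E[(1+z^2)\mathbf 1_{w>W}]\le\frac{C_2\bar\Delta}W.\tag{7}$$

*Proof.* **Large values are rare.** Put $k=\frac12(\mathbb E\sqrt X+\mathbb E\sqrt Y)$. Since $(\sqrt X-\sqrt Y)^2\le\Delta$, Lemma 2(b) gives

$$1-2k^2=\mathbb E(\sqrt X-k)^2+\mathbb E(\sqrt Y-k)^2\le C_1\bar\Delta.\tag{8}$$

In particular $k\le1$. If $w>W$, one of $\sqrt X,\sqrt Y$ exceeds $\sqrt{W/2}\ge k+\sqrt W/2$. Hence

$$\pi(w>W)\le4C_1\bar\Delta/W.\tag{9}$$

We now choose $\Delta_0>0$ and then $\eta>0$, both independent of the graph and of $X,Y$. The space $V$ is the one that Lemma 3 gives for this $\eta$.

**Case $\bar\Delta\le\Delta_0$.** Require $\Delta_0\le1/(2C_1)$, so that $k\ge\frac12$. Put $\varphi=F(X,k^2)$, $\psi=F(Y,k^2)$ and $f=\varphi-\psi\in V$. Then $|f|\le2$. The identity $\varphi-\psi=F\cdot(1-\varphi\psi)$ gives

$$z=F\varphi\psi,\qquad wz^2=\Delta\varphi^2\psi^2.$$

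Since $\varphi^2\le2(\sqrt X-k)^2/k^2$, inequality (8) gives $\mathbb E\varphi^2\le8C_1\bar\Delta$. The same holds for $\psi$.

Edges with $\min(\varphi^2,\psi^2)\le\varepsilon/2$ contribute at most $\varepsilon\bar\Delta/2$ to $\mathbb E[wz^2]$. By Markov's inequality and Lemma 2(a), the other edges with $w\le W$ contribute at most

$$4W\big(16C_1\bar\Delta/\varepsilon\big)^{1+\delta}.$$

For small enough $\Delta_0$ this is at most $\varepsilon\bar\Delta/2$, which proves the first bound in (7). The second follows from (9) and $|z|\le1$.

**Case $\bar\Delta>\Delta_0$.** If $B=\infty$, apply Lemma 3 to $\min(X,W)/W$ and $\min(Y,W)/W$. Truncation does not increase $\Delta$, and it leaves the edges with $w\le W$ unchanged. If $B<\infty$, apply Lemma 3 after dividing $X,Y$ by their smallest value, which lies in $(0,\frac12]$.

In both cases, undoing the scaling gives

$$\big(\mathbb E[wz^2\mathbf 1_{w\le W}]\big)^{1/2}\le\big(\ell_B\bar\Delta+W\eta\big)^{1/2}+\eta\sqrt W.$$

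Moreover $z^2\le32+2(f-f_0)^2$, so

$$\mathbb E[(1+z^2)\mathbf 1_{w>W}]\le33\,\pi(w>W)+2\eta^2.$$

Choose $\eta$ small in terms of $\varepsilon$, $W$ and $\Delta_0$. Then (7) holds with $C_2=133C_1$, and $\|f\|_2\le3+\eta\le4$. ∎

### C.3 From edge functions to features

**Lemma 5 (One spread graph).** *Label the vertices of a spread graph by members of a $B$-bounded family, allowing repetitions. Write $D_e$ and $\mathcal L_e$ for $D$ and $\mathcal L$ of the pair on edge $e$. There are critics $(f_e)_{e\in E}$ with $|f_e|\le9\sqrt{|E|}$ such that*

$$\sum_e\mathcal L_e(f_e)\le(\ell_B+2\varepsilon)\sum_eD_e,\qquad\dim\operatorname{span}\{f_e\}\le CN^{1+\delta}+\mathbf 1_{B=\infty}\frac{|E|}\beta.$$

*Proof.* Fix $x$, and put $X_i=p_i(x)$ and $Y_j=p_j(x)$. Points where all these values vanish contribute nothing. At other points we may assume $\mathbb Ew=1$, by homogeneity.

If $B<\infty$, take $W=\max(24,B)$. Then $w\le W$ on every edge. Lemma 4 gives a vector $f$ in $V'=V$ with loss $\mathbb E[w(f-F)^2]\le(\ell_B+\varepsilon)\bar\Delta$.

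If $B=\infty$, take $W=\max(24,4\beta C_2/\varepsilon)$. Assign the edges independently and uniformly to $\lceil|E|/\beta\rceil$ buckets, using the same assignment for all $x$. Let $V'$ be spanned by $V$ and the bucket indicators. Take $f$ and $z$ from Lemma 4, and call an edge *heavy* if $w_e>W$. In every bucket that contains a heavy edge, select an edge $e$ of largest weight and add $z_e$ to $f$ on the whole bucket.

Selected edges now have zero error, and buckets with no heavy edge are unchanged. Any other edge $e'$ has error

$$w_{e'}(z_{e'}-z_e)^2\le2\min(w_e,w_{e'})(z_e^2+z_{e'}^2)$$

for some heavy $e\ne e'$ in its bucket. Two distinct edges collide with probability at most $\beta/|E|$. Averaged over the assignment, these edges therefore contribute to the loss at most

$$2\beta\,\mathbb E_{e,e'}\big[\mathbf 1_{w_e>W}\min(w_e,w_{e'})(z_e^2+z_{e'}^2)\big],$$

where $e,e'$ are independent uniform edges. We bound the expectation in three parts.

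- For the term $z_e^2$, bound the minimum by $w_{e'}$. This gives $\mathbb E[z^2\mathbf 1_{w>W}]$.
- For the term $z_{e'}^2$ with $e'$ heavy, bound the minimum by $w_e$. This gives at most the same amount.
- For the term $z_{e'}^2$ with $e'$ not heavy, we get at most $\pi(w>W)\,\mathbb E[wz^2\mathbf 1_{w\le W}]\le\pi(w>W)$.

By (7), the contribution is at most $4\beta C_2\bar\Delta/W\le\varepsilon\bar\Delta$. The expected loss is thus at most $(\ell_B+2\varepsilon)\bar\Delta$.

In both cases $\|f\|_\infty\le4\sqrt{|E|}$, so the final vector has entries bounded by $9\sqrt{|E|}$. Now define $(f_e(x))_{e\in E}$ as the minimizer of least Euclidean norm of the loss at $x$ over $\{f\in V':\|f\|_\infty\le9\sqrt{|E|}\}$. It is measurable in $x$, being the limit of ridge-regularized minimizers, which depend continuously on the density values.

Integrate over $x$. If $B=\infty$, fix an assignment whose integrated loss is at most its expectation. The vector $(f_e(x))_e$ lies in $V'$ for every $x$, so the functions $f_e$ span a space of dimension at most $\dim V'$. ∎

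**Lemma 6 (One scale).** *Let $E_0$ be a set of pairs among $n\ge2$ members of a $B$-bounded family, with values of $D$ within a factor $1+\varepsilon$ of one another. There is a space of dimension at most*

$$Cn^{1+3\delta}\log n+\mathbf 1_{B=\infty}\frac{|E_0|}{\varepsilon\beta}$$

*that contains, for each pair in $E_0$, a critic with $|f|\le9n$ and $\mathcal L(f)\le(\ell_B+4\varepsilon)D$.*

*Proof.* Let $E$ be the set of pairs not yet served. If $|E|<n$, add their optimal critics $F(p_i,p_j)$ and stop.

Otherwise orient the pairs arbitrarily, obtaining a bipartite graph on two copies of the $n$ members. Split vertices into copies of degree at most $d_0=\lceil|E|/n\rceil\le2|E|/n$. This needs at most $2n$ vertices on each side.

Choose nonempty sets $L,R$ maximizing $\Lambda=|E'|/(|L||R|)^\theta$, where $E'$ is the set of edges between them. By maximality, $(L,R,E')$ is spread and $\Lambda\ge|E|/(2n)^{1+\delta}$. Since $|E'|^2\ge\Lambda^2|L||R|$ and $|E'|\le d_0\min(|L|,|R|)$, we have

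$$\max(|L|,|R|)\le\frac{d_0|E'|}{\Lambda^2}\le32\,n^{1+2\delta}\frac{|E'|}{|E|}.$$

Apply Lemma 5 to this graph. As $N\le4n$, it adds at most

$$Cn^{1+3\delta}\frac{|E'|}{|E|}+\mathbf 1_{B=\infty}\frac{|E'|}\beta$$

dimensions. Its critics are bounded by $9\sqrt{|E'|}\le9n$.

The average of $\mathcal L_e(f_e)/D_e$ over $E'$ is at most $(1+\varepsilon)(\ell_B+2\varepsilon)\le\ell_B+3\varepsilon$. By Markov's inequality, at least $\varepsilon|E'|$ pairs have ratio at most $\ell_B+4\varepsilon$. Remove these pairs and repeat.

Over all rounds, $\sum|E'|\le|E_0|/\varepsilon$. Comparison with the harmonic series gives $\sum|E'|/|E|\le(1+2\log n)/\varepsilon$. Adding the dimensions proves the lemma. ∎

### C.4 Proof of the upper bounds in Theorem 2

We use the fact that $\sqrt D$ is a metric on probability distributions [17]. Distances below refer to this metric, and $K$ is large in terms of $\varepsilon$.

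**Grouping the pairs.** For $r\in(1+\varepsilon/4)^{\mathbb Z}$, consider the pairs at distance in $[r,(1+\varepsilon/4)r)$. Join two distributions if their distance is at most $r/K^3$, and choose one representative in each connected component. Every distribution is within $r/K^2$ of its representative.

Replace each pair in the group by its pair of representatives. The resulting values of $D$ are within a factor $1+\varepsilon$ of one another. Apply Lemma 6 to these pairs, and let $n_r$ be the number of representatives that occur in them.

**Counting dimensions.** Let $k(t)$ be the number of components when distributions at distance at most $t$ are joined. Each of the $n_r$ components has merged with another by the threshold $2r$. Hence

$$n_r\le2\big(k(r/K^3)-k(2r)\big).$$

The function $k$ is nonincreasing, with total drop $K-1$. Each $t$ lies in $O(\varepsilon^{-1}\log K)$ of the intervals $(r/K^3,2r]$. Thus $\sum_rn_r\le CK\log K$. The groups contain at most $K^2$ pairs in total, so the sum of all the spaces has dimension at most

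$$CK^{1+3\delta}\log^2K+\mathbf 1_{B=\infty}\frac{K^2}{\varepsilon\beta}.\tag{10}$$

**Returning to the original pairs.** Let $(p,q)$ be a pair in group $r$, with representatives $(p',q')$ and critic $f$. Write $D'$ and $\mathcal L'$ for the quantities of the representatives. We have $|f|\le9K$ and

$$D'-\mathcal L'(f)\ge(1-\ell_B-4\varepsilon)D',\qquad D'=\big(1+O(K^{-2})\big)D.$$

Since $\mathcal L'(f)\le D'$, the triangle inequality gives $\int f^2(p'+q')\le4D'=O(r^2)$. Pointwise,

$$p\le2p'+2(\sqrt p-\sqrt{p'})^2\le2p'+2\Delta(p,p').$$

As $\int\Delta(p,p')\le r^2/K^4$, it follows that $\int f^2(p+p')=O(r^2)$. By Cauchy–Schwarz,

$$\Big|\int(\pm2f-f^2)(p-p')\Big|\le(2+9K)\Big(\int f^2(p+p')\Big)^{1/2}\frac r{K^2}=O\Big(\frac{r^2}K\Big).$$

The same bound holds for $q$ and $q'$. Therefore

$$D-\mathcal L(f)=\int(2f-f^2)p+\int(-2f-f^2)q$$

differs from $D'-\mathcal L'(f)$ by $O(D/K)$. For large $K$, identity (1) now gives

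$$d_\Phi^2\ge(c_B^2-5\varepsilon)\chi_2^2\quad\text{for every pair}.$$

**Choosing the parameters.** Given $c<c_B$, fix $\varepsilon$ with $c^2\le c_B^2-5\varepsilon$.

If $B<\infty$, the second term of (10) is absent and $\delta>0$ is arbitrary. Hence $m_B(K,c)\le K^{1+o(1)}$.

If $B=\infty$, take $\delta=1/4$. Then $\limsup_{K\to\infty}m_\infty(K,c)/K^2\le1/(\varepsilon\beta)$ for every $\beta\ge1$. Hence $m_\infty(K,c)=o(K^2)$. ∎
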